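# Almost-Sure Divergence of Reinforcement Learning Algorithms with a Greedy Policy, and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives one three-step problem, with a one-weight linear critic, on which TD(λ), Sarsa(λ), VGL(λ), HDP, DHP and GDHP all diverge under a greedy policy with Gaussian exploration. The weight and the policy's cost tend to infinity almost surely, for every λ ∈ [0,1], every initial weight and every learning-rate schedule with infinite sum. On a longer version of the problem, TD(λ) and Sarsa(λ) diverge even when started at the exact optimal value function. We also determine the limits of such examples for linear TD(λ) and Sarsa(λ). With bounded features and rewards, the weights grow at most like the square root of the summed learning rates, and this rate is attained. With finitely many feature vectors they stay bounded under any policy. In particular, on-line ε-greedy Sarsa(λ) with standard learning rates is bounded, without projection, on every finite discounted problem.

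**Index Terms:** Reinforcement Learning, Adaptive Dynamic Programming, Greedy Policy, Divergence, Stability

## I. Introduction

Many algorithms in Reinforcement Learning (RL) and Adaptive Dynamic Programming (ADP) train an approximate value function while acting greedily with respect to it. Each weight update then changes the data used for the next one. This paper studies when that feedback can drive the weights to infinity.

The classical divergence examples use off-policy sampling [2] or a non-linear approximator [3]. Fairbank and Alonso [1] gave examples for a greedy policy. They proved instability of VGL(0) and VGL(1), with different constants for each. Their results for TD(λ) and Sarsa(λ), at λ = 0 and λ = 1, are simulations from one starting point, and the λ = 0 run ends in a bounded limit cycle. Their GDHP result is inferred from the behaviour of its two components. Recent counterexamples concern multiple equilibria of Q-learning [10] and tabular Monte Carlo control [11].

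On the positive side, the behaviour of linear Sarsa is one of Sutton's open questions [5]. Gordon [4] proved convergence to a bounded region when the policy is frozen during each episode. For the standard algorithm, whose policy changes at every step, [6] and [7] require a policy with a small Lipschitz constant. Zhang, Tachet des Combes and Laroche [8] allow any Lipschitz constant, but project the weights onto a ball and assume uniform ergodicity and small rewards. The results of [6]–[8] exclude ε-greedy policies. Boundedness is known for Q-learning under specially designed exploration [9], and convergence is known for linear-quadratic control with suitable critics [12].

We prove the following.

- **Divergence (Theorem 1).** A single example makes TD(λ), Sarsa(λ), VGL(λ), HDP, DHP and GDHP diverge to infinity almost surely, for all λ and from every start. Policy iteration diverges on it too. For TD(λ) and Sarsa(λ), a second example shows that representing the optimal value function exactly does not help.
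- **Limits (Theorems 2 and 3).** For linear TD(λ) and Sarsa(λ) with bounded features and rewards, the fastest possible growth has order $(\sum_{j<n}\alpha_j)^{1/2}$. With finitely many feature vectors the weights are bounded. No assumption is made on the policy, exploration, ergodicity or feature rank.

To our knowledge, the almost-sure divergence results and the boundedness of unprojected on-line Sarsa(λ) under arbitrary policies are new.

The proofs draw on earlier ideas. Lemma 2 is a self-contained variant of results on avoiding unstable equilibria [18], [19]. Tracking the distance to an arbitrary comparison vector along an arbitrary trajectory follows Schapire and Warmuth [13], and Theorem 2(i) is an estimate of their type. Theorem 2(ii) is an analogue, for bootstrapped updates with traces, of the perceptron cycling theorem [14] and the boundedness of iterated affine projections [15]–[17]. The idea of ranking subspaces by dimension comes from that literature.

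Section II defines the algorithms. Section III defines the test problems and calculates their weight updates. Section IV proves divergence, Section V proves the limits, and Section VI concludes. Two technical lemmas are proved in the Appendix.

### A. Problem Definition and Notation

In state $x_t$ the agent takes action $a_t$, receives reward $r_t=r(x_t,a_t)$ and moves to $x_{t+1}=f(x_t,a_t)$. These functions may depend on $t$. The discount factor is γ. A subscript $t$ denotes evaluation at step $t$ of a trajectory, $n$ counts weight updates, and $|\cdot|$ is the Euclidean norm.

### B. Critic and Greedy Policy

The critic $\tilde V(x,w)$ has weights $w$, vanishes at terminal states, and has state gradient $\tilde G=\partial\tilde V/\partial x$. The greedy policy π maximises

$$\tilde Q(x,a,w)=r(x,a)+\gamma\tilde V(f(x,a),w).\tag{1}$$

## II. Learning Algorithms and Definitions

### A. TD(λ) and Sarsa(λ)

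The batch TD(λ) update direction for one trajectory is

$$\Delta^{\rm TD}=\sum_t\Big(\frac{\partial\tilde V}{\partial w}\Big)_t\sum_{s\ge t}(\gamma\lambda)^{s-t}\delta_s,\qquad \delta_s=r_s+\gamma\tilde V_{s+1}-\tilde V_s.\tag{2}$$

Sarsa(λ) uses the same formula with $\tilde Q$ in place of $\tilde V$.

In the divergence examples, $\tilde Q$ is given by (1), γ = 1 and $\tilde V_0=0$. Sarsa's error and weight gradient at step $t$ then equal those of TD at step $t+1$. The two updates therefore coincide, as observed in [1].

For a linear critic with feature vectors $\phi_n$, the on-line form of both algorithms is

$$\begin{aligned}
e_n&=\lambda\gamma_ne_{n-1}+\phi_n,\qquad e_{-1}=0,\\
\delta_n&=r_n+(\gamma_{n+1}\phi_{n+1}-\phi_n)\cdot w_n,\\
w_{n+1}&=w_n+\alpha_n\delta_ne_n.
\end{aligned}\tag{3}$$

Here $\phi_n$ is $\phi(x_n)$ for TD and $\phi(x_n,a_n)$ for Sarsa. We allow any $\gamma_n\in[0,\gamma]$, so that $\gamma_n=0$ can mark the start of an episode.

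### B. VGL(λ)

Value-gradient learning uses

$$\Delta^{\rm VGL}=\sum_t\Big(\frac{\partial\tilde G}{\partial w}\Big)_t\Omega_t(G'_t-\tilde G_t),$$

$$G'_t=\Big(\frac{Dr}{Dx}\Big)_t+\gamma\Big(\frac{Df}{Dx}\Big)_t\big(\lambda G'_{t+1}+(1-\lambda)\tilde G_{t+1}\big).$$

Here $G'=0$ at terminal states and $D/Dx=\partial/\partial x+(\partial\pi/\partial x)\,\partial/\partial a$. Rows of a derivative matrix are indexed by the variable of differentiation.

We take $\Omega_t=I$, except in the variant VGLΩ(λ), where $\Omega_0=0$ and

$$\Omega_t=-\Big(\frac{\partial f}{\partial a}\Big)_{t-1}^T\Big(\frac{\partial^2\tilde Q}{\partial a^2}\Big)_{t-1}^{-1}\Big(\frac{\partial f}{\partial a}\Big)_{t-1}.\tag{4}$$

### C. HDP, DHP and GDHP

All the batch algorithms are instances of

$$w_{n+1}=w_n+\alpha_ng(w_n)\Delta,\qquad\Delta=\mu\Delta^{\rm TD}+(1-\mu)\Delta^{\rm VGL},\tag{5}$$

with $\mu\in[0,1]$. When λ = 0, the cases μ = 1, μ = 0 and 0 < μ < 1 are HDP, DHP and GDHP respectively.

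The usual algorithms have $g\equiv1$. We allow any positive continuous $g$, so that divergence cannot be blamed on oversized steps at large weights.

## III. Problem Definition for Divergence

The environment is an integrator like that of [1], but each action reaches it one step late. The state is $x=(y,z)$, the start is $(0,0)$, actions are real, γ = 1, and

$$f((y,z),a)=(a,\;z+y),\qquad r_t=\begin{cases}-a_t^2&0\le t<N,\\-qz_N^2&t=N.\end{cases}$$

Trajectories end at time $N+1$, and $a_N$ is irrelevant. The optimal total reward is 0.

### A. Critic Definition

The critic has one weight:

$$\tilde V_t=w\phi_t,\qquad\phi_t=2y_t-bz_t\quad(1\le t\le N).$$

We put $\phi_t=0$ for all other $t$. Two sets of constants are used.

- **Problem A:** $N=2$, $q=21$, $b=6$.
- **Problem B:** $N=400$, $q=0$, $b=1/10$.

In Problem B the optimal value function is identically zero, so the critic equals it at $w=0$.

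### B. Unrolling a Greedy Trajectory

For $t<N$ we have $\tilde Q=-a^2+w(2a-b(z+y))$, so the greedy action is $a=w$ in every state. This policy is optimal at $w=0$, and its total reward is at most $-Nw^2$.

To include exploration and policy iteration, let

$$a_t=p+\xi_t,$$

where the $\xi_t$ are independent $\mathcal N(0,\sigma^2)$ variables, drawn afresh for each trajectory. The greedy policy with exploration has $p=w$. Along the trajectory,

$$\phi_t=2a_{t-1}-b(a_0+\dots+a_{t-2})\qquad(1\le t\le N).$$

Each update has the form $\Delta=X-wY$, where $X$ and $Y$ are polynomials in the actions. We now calculate their means.

### C. The VGL(λ) Update

Take $N=2$. The policy does not depend on the state, so $D/Dx=\partial/\partial x$. Thus $\tilde G_1=\tilde G_2=w(2,-b)^T$, and the backwards recursion gives

$$G'_2=(0,-2qa_0)^T,\qquad G'_1=(m,m)^T,\qquad m=-2\lambda qa_0-(1-\lambda)bw.\tag{6}$$

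For Problem A,

$$\Delta^{\rm VGL}=-4m+252a_0-80w=(252+168\lambda)a_0-(56+24\lambda)w.\tag{7}$$

### D. The TD(λ) Update for Problem A

Here $\phi_1=2a_0$ and $\phi_2=2a_1-6a_0$. Equation (2) gives

$$X=\phi_1(r_1+\lambda r_2)+\phi_2r_2=(126-42\lambda)a_0^3-42a_0^2a_1-2a_0a_1^2,$$

$$Y=\phi_1^2+\phi_2^2-(1-\lambda)\phi_1\phi_2.$$

Using $\mathbb Ea_t^2=p^2+\sigma^2$ and $\mathbb Ea_t^3=p^3+3p\sigma^2$, we obtain

$$\begin{aligned}\mathbb EX&=p\big[(334-126\lambda)\sigma^2+(82-42\lambda)p^2\big],\\
\mathbb EY&=(56-12\lambda)\sigma^2+(28-8\lambda)p^2.\end{aligned}\tag{8}$$

### E. The TD(λ) Update for Problem B

The update is a convex combination of the $k$-step updates $X_k-wY_k[\phi]$, $1\le k\le N$. The coefficients are $(1-\lambda)\lambda^{k-1}$ for $k<N$ and $\lambda^{N-1}$ for $k=N$. With $r_s=0$ for $s\ge N$,

$$X_k=\sum_{t=1}^N\phi_t\sum_{s=t}^{t+k-1}r_s,\qquad Y_k[\phi]=\sum_t\phi_t(\phi_t-\phi_{t+k})=\tfrac12\sum_{t\in\mathbb Z}(\phi_{t+k}-\phi_t)^2.\tag{9}$$

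The last expression shows that $Y_k$ is positive on every non-zero, finitely supported sequence.

Write $\phi=p\bar\phi+\sum_{s=0}^{N-1}\xi_s\phi^{(s)}$. Here $\bar\phi_t=2-b(t-1)$ for $1\le t\le N$, and $\phi^{(s)}$ equals $(2,-b,\dots,-b)$ on times $s+1,\dots,N$.

For $s\ge t$, the reward $r_s$ is independent of $\phi_t$. Hence

$$\mathbb EX_k=p(p^2+\sigma^2)S_k,\qquad S_k=\sum_{t=1}^N\big(b(t-1)-2\big)\min(k,N-t).$$

Since $k(N-t)/N\le\min(k,N-t)\le k$,

$$S_k\ge k\big[b(N-1)(N-2)/6-2N\big]>1846k.\tag{10}$$

Next, $\mathbb EY_k[\phi]=p^2Y_k[\bar\phi]+\sigma^2\sum_sY_k[\phi^{(s)}]$. We bound these terms using the first expression for $Y_k$ in (9).

In $Y_k[\bar\phi]$, each term with $t+k\le N$ is at most $2bk$, and each of the other $k$ terms is at most $(bN)^2$. In $Y_k[\phi^{(s)}]$, the first term is at most $2(2+b)$. At most $k$ further terms are non-zero, and each equals $b^2$. Therefore

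$$0<Y_k[\bar\phi]\le1680k,\qquad0<\sum_sY_k[\phi^{(s)}]\le1684k.\tag{11}$$

Taking convex combinations in (7), (8), (10) and (11) proves the following.

**Lemma 1.** *Let $\lambda\in[0,1]$. For Problem A with any $\mu\in[0,1]$, and for Problem B with μ = 1,*

$$\mathbb EX=p(A_0+A_1p^2),\qquad\mathbb EY=B_0+B_1p^2,\qquad A_i\ge1.09B_i\ge0.$$

*Moreover $B_0>0$ if σ > 0 or μ < 1, and $B_1>0$ if μ > 0.*

Thus the weight that fits the policy $a=p$ always lies further from zero than $p$ does.

## IV. Divergence Results

### A. TD(λ), Sarsa(λ), VGL(λ), HDP, DHP and GDHP

The next lemma passes from the mean update to the random iterates. It is proved in Appendix A.

**Lemma 2.** *Let $\alpha_n>0$ be deterministic with $\sum\alpha_n=\infty$, and let $h,v$ be positive continuous functions on $\mathbb R$. Suppose processes adapted to $(\mathcal F_n)$ satisfy*

$$w_{n+1}=w_n+\beta_n(w_n+\eta_{n+1}),\qquad\beta_n=\alpha_nh(w_n),$$

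*and, for a constant $M$,*

$$\mathbb E[\eta_{n+1}\mid\mathcal F_n]=0,\quad\mathbb E[\eta_{n+1}^2\mid\mathcal F_n]\ge v(w_n),\quad\mathbb E[\eta_{n+1}^4\mid\mathcal F_n]\le M^4.$$

*Then almost surely $P_n=\prod_{j<n}(1+\beta_j)\to\infty$, and $w_n/P_n$ has a finite non-zero limit.*

**Theorem 1.** *Take Problem A with any $\mu\in[0,1]$, or Problem B with μ = 1. Let $\lambda\in[0,1]$, let $g$ be positive and continuous, and let $\alpha_n>0$ be deterministic with $\sum\alpha_n=\infty$.*

*(i) For every σ > 0 and every $w_0$, the iteration (5) under the greedy policy with exploration satisfies $|w_n|\to\infty$ almost surely. The total reward of the greedy policy tends to $-\infty$.*

*(ii) For σ = 0 the same holds for every $w_0\ne0$.*

*(iii) Suppose instead that the critic is trained to its fixed point $\mathbb E\Delta=0$ before each greedy policy update. Then the successive policies satisfy $|p_n|\ge1.09^n|p_0|$ for every $p_0\ne0$.*

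*Proof.* Put $p=w$. By Lemma 1,

$$\mathbb E\Delta=w\,s(w),\qquad s(w)=(A_0-B_0)+(A_1-B_1)w^2.$$

(i) Here $s(w)\ge s(0)>0$. Put $\eta=(\Delta-ws(w))/s(w)$ and $h=gs$. Then (5) has the form in Lemma 2, with centred noise.

As a polynomial in $(w,\xi)$, Δ has total degree 3 if μ > 0, and total degree 1 if μ = 0. Subtracting its mean removes the term in $w^3$ or $w$ respectively. The degree in $w$ of the remainder is therefore at most that of $s$. Hence $\mathbb E\eta^4$ is bounded uniformly in $w$.

For each fixed $w$, Δ is a non-constant polynomial in ξ. If μ > 0, its cubic part takes the value $A_1>0$ at $\xi=(1,\dots,1)$. If μ = 0, this follows from (7). So $\mathbb E\eta^2$ is a positive continuous function of $w$.

Lemma 2 now gives $|w_n|\to\infty$, and the greedy reward is at most $-Nw_n^2$.

(ii) We have $w_{n+1}=w_n(1+\alpha_ng(w_n)s(w_n))$, with $s>0$ away from zero. Thus $|w_n|$ increases. If it were bounded, its increments would be at least a positive constant times $\alpha_n$, which is impossible.

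(iii) The trained weight is $\mathbb EX/\mathbb EY$, and this is the next value of $p$. Apply Lemma 1. ∎

For $g\equiv1$ and a constant learning rate α, we have $P_n\ge(1+\alpha s(0))^n$ in (i). The divergence is then at least exponential.

In Problem B, part (i) includes the start $w_0=0$ and arbitrarily small σ. The critic there is the exact optimal value function, although it does not account for the cost of exploration.

### B. VGLΩ(λ)

VGLΩ(0) was shown to diverge in [1], while VGLΩ(1) is gradient ascent on the total reward under smoothness conditions [20]. The remaining values of λ behave like λ = 0.

**Proposition 1.** *For each λ < 1, take $N=2$, $q=1$, $b=-7/(1-\lambda)$ and σ = 0. Then VGLΩ(λ) diverges from every $w_0\ne0$ whenever $\sum\alpha_n=\infty$.*

*Proof.* Equation (4) gives $\Omega_1=\Omega_2=\operatorname{diag}(1/2,0)$. By (6), the update is $m-4w=(3-2\lambda)w$. So $w_n=w_0\prod_{j<n}(1+(3-2\lambda)\alpha_j)$. ∎

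## V. Limits to Divergence for TD(λ) and Sarsa(λ)

The examples above have unbounded features and rewards. Now let the critic be $\phi\cdot w$, with features in a subset Φ of the unit ball of $\mathbb R^d$, and let all rewards satisfy $|r|\le R$.

The sequence of features and rewards is otherwise **arbitrary**. In particular, it may depend on the weights in any way. We consider two modes, with a threshold $\bar\alpha>0$.

- **Batch mode:** $w_{n+1}=w_n+\alpha_n\Delta^{\rm TD}$, with $\gamma\le1$, at most $H$ steps per trajectory, and $0<\alpha_n\le\bar\alpha$.
- **On-line mode:** the iteration (3), with γ < 1, $0<\alpha_n\le\bar\alpha$ and $|\alpha_{n+1}-\alpha_n|\le\bar\alpha\alpha_n$.

### A. Bounds for an Arbitrary Policy

Appendix B proves the following description of a single update.

**Lemma 3.** *There are positive constants $\bar\alpha,c,C_0$, depending only on $H$ in batch mode and only on γ in on-line mode, with $C_0\bar\alpha\le1/2$ and the following property. For every $\lambda\in[0,1]$ and every run, there exist vectors $v_n$, non-empty sets $\Phi_n\subseteq\Phi$, and inner products $\langle\cdot,\cdot\rangle_n$ with norms $\|\cdot\|_n$, such that:*

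*(a) $\frac12|u|^2\le\|u\|_n^2\le|u|^2$ for all $u$, and $|w_n-v_n|\le\frac12(R+|v_n|)$.*

*(b) $v_{n+1}-v_n\in\operatorname{span}\Phi_n$. For every $u$ there is $u'\in u+\operatorname{span}\Phi_n$ with $\|u'\|_{n+1}\le\|u\|_n$.*

*(c) For every decomposition $v_n=u+\zeta$ and every $\phi\in\Phi_n$,*

$$\|v_{n+1}-\zeta\|_{n+1}^2\le\|u\|_n^2+C_0\alpha_n\big(R^2+\|\zeta\|_n^2-c\langle u,\phi\rangle_n^2\big).$$

**Theorem 2.** *In either mode, with this $\bar\alpha$, the following hold for every $\lambda\in[0,1]$ and every run.*

*(i) For a constant $C$ depending only on $H$ or γ,*

$$|w_n|^2\le C\Big(|w_0|^2+R^2+R^2\sum_{j<n}\alpha_j\Big).$$

*(ii) If Φ is finite, then for a constant $C_\Phi$ depending also on Φ,*

$$\sup_n|w_n|\le C_\Phi(|w_0|+R).$$

*Proof.* By (a), $R+|w_n|$ and $R+|v_n|$ agree within a factor of 2. It therefore suffices to bound $\|v_n\|_n$. Part (i) follows by summing (c) with ζ = 0.

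For (ii), assume $\Phi\ne\{0\}$. Let $\mathcal U$ be the finite family of subspaces spanned by subsets of Φ, including $\{0\}$. Let ϑ be the least positive Euclidean distance from a point of Φ to a member of $\mathcal U$. Define

$$\Lambda=2+\frac4{c\vartheta^2},\qquad L_n(U)=\operatorname{dist}_n(v_n,U)^2+\Lambda^{\dim U}R^2,$$

where $\operatorname{dist}_n$ is measured in $\|\cdot\|_n$. We claim that $\max_{U\in\mathcal U}L_n(U)$ never increases.

Fix $U$ and put $K=\Lambda^{\dim U}R^2$. Write $v_n=u+\zeta$, with $\zeta\in U$ and $u$ orthogonal to $U$ in $\langle\cdot,\cdot\rangle_n$.

If $\Phi_n\subseteq U$, then (b) gives $v_{n+1}-u'\in U$, so $L_{n+1}(U)\le L_n(U)$.

Otherwise choose $\phi\in\Phi_n\setminus U$, and put $D=\langle u,\phi\rangle_n$ and $T=R^2+\|\zeta\|_n^2$. By (c),

$$L_{n+1}(U)\le\|u\|_n^2+K+C_0\alpha_n(T-cD^2),\qquad C_0\alpha_n\le\tfrac12.$$

At least one of three cases holds.

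1. **$cD^2\ge T$.** Then $L_{n+1}(U)\le L_n(U)$.
2. **$T\ge2K$.** Then $L_{n+1}(U)\le\|u\|_n^2+T=L_n(\{0\})$.
3. **$cD^2<T<2K$.** Then $L_{n+1}(U)\le\|u\|_n^2+2K$. Let $U'=U+\mathbb R\phi$. Since $\operatorname{dist}_n(\phi,U)^2\ge\vartheta^2/2$,

$$L_n(U')=\|u\|_n^2-\frac{D^2}{\operatorname{dist}_n(\phi,U)^2}+\Lambda K\ge\|u\|_n^2-\frac{4K}{c\vartheta^2}+\Lambda K=\|u\|_n^2+2K.$$

In each case $L_{n+1}(U)\le\max L_n$, which proves the claim. Consequently

$$\|v_n\|_n^2\le L_n(\{0\})\le\max L_0\le\|v_0\|_0^2+\Lambda^dR^2.\qquad∎$$

**Corollary 1.** *Consider a finite discounted Markov decision process with bounded rewards and any linear features. Let $\alpha_n=a/(n+1)^\nu$ with $a,\nu>0$, or let $\alpha_n$ be a sufficiently small constant. Then, for every λ, the weights of on-line Sarsa(λ) are bounded on every sample path under any rule for choosing actions. This includes greedy, ε-greedy and softmax policies updated at every step.*

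*Proof.* Rescale the features into the unit ball, which multiplies the weights and the learning rates by constants. The on-line conditions then hold from some time onwards. Appendix B uses the initial trace only through the bound $|e_n|\le1/(1-\gamma)$, so Theorem 2 applies from that time. ∎

Some regularity of the on-line learning rates is necessary. Take λ = 0, γ = 0.9 and zero rewards. Alternate the features $1/2$ and $1$, with learning rates $a$ and $a/10$ respectively. Every two steps multiply $w$ by $(1+0.2a)(1-0.055a)$, which exceeds 1 for $0<a\le1$.

### B. Divergence at the Fastest Possible Rate

**Theorem 3.** *There is a three-step problem with bounded features and rewards, and one weight, with the following property. Under the greedy policy without exploration, batch TD(λ) satisfies*

$$w_n^2\sim2\sum_{j<n}\alpha_j$$

*for every λ, every $w_0$ and all bounded positive learning rates with infinite sum. The greedy action converges to the worst action.*

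*Proof.* The agent chooses $a\in[0,1]$, and then $x_1=x_2=a$. The rewards are $2a,0,-2$, the features are $0,-x_1^2,-x_2$, and γ = 1.

The greedy action maximises $2a-wa^2$, so $a=1/\max(1,w)$. Equation (2) gives

$$\Delta^{\rm TD}=a^2\big(2\lambda+(1-\lambda)wa-wa^2\big)+a(2-wa).$$

This equals $(1+\lambda)(2-w)$ for $w\le1$, and $1/w+(1+\lambda-1/w)/w^2$ for $w\ge1$. It is positive and continuous, so $w_n\to+\infty$.

It follows that $w_{n+1}^2-w_n^2=\alpha_n(2+o(1))$, which gives the rate. Finally $a\to0$, the minimiser of the total reward $2a-2$. ∎

Thus the order of growth in Theorem 2(i) is attained, and "finite" cannot be weakened to "compact" in Theorem 2(ii).

## VI. Conclusions

A greedy policy and one linear weight suffice to make TD(λ), Sarsa(λ), VGL(λ), HDP, DHP and GDHP diverge almost surely. Changing λ, the starting weight, the exploration variance or the non-summable learning-rate schedule does not prevent this. Policy iteration also diverges on the same example. Within the VGLΩ(λ) family, every λ < 1 admits divergence.

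For linear TD(λ) and Sarsa(λ) with bounded rewards and the learning rates of Section V, divergence requires infinitely many feature vectors. The finite case gives boundedness only, and the weights may still oscillate. Our bound is exponential in the dimension, and we have not determined its best form. The divergence examples use batch updates, and the question raised in [1] about neural-network critics is not addressed here.

## Appendix

### A. Proof of Lemma 2

**Step 1: the limit exists.** Put $\omega_j=\beta_j/P_{j+1}=1/P_j-1/P_{j+1}$, which is $\mathcal F_j$-measurable. Then

$$w_n/P_n=w_0+\sum_{j<n}\omega_j\eta_{j+1}.$$

Since $\sum\omega_j\le1$, the sum is an $L^2$-bounded martingale. So $w_n/P_n$ converges almost surely to some $W$.

For a stopping time τ, on $\{\tau<\infty\}$,

$$P_\tau W=w_\tau+\sum_{j\ge\tau}P_\tau\omega_j\eta_{j+1},\qquad\sum_{j\ge\tau}P_\tau\omega_j\le1.$$

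The noise sum has conditional second moment at most $M^2$. By Chebyshev's inequality,

$$\Pr(W\ne0\mid\mathcal F_\tau)\ge3/4\quad\text{on }\{\tau<\infty,\ |w_\tau|\ge2M\}.\tag{12}$$

**Step 2: the process leaves $(-2M,2M)$ with probability bounded below.** Fix $m$, condition on $\mathcal F_m$, and let $\tau=\inf\{n\ge m:|w_n|\ge2M\}$. Constants in this step depend only on $h,v,M$.

For $m\le j<\tau$, put $d_j=\beta_j\operatorname{sgn}(w_j)\eta_{j+1}$, with $\operatorname{sgn}0=1$. For $j\ge\tau$, let $d_j=\pm\alpha_j$ with independent fair signs. Write

$$S_n=\sum_{j=m}^{n-1}d_j,\qquad\varrho_n^2=\sum_{j=m}^{n-1}\alpha_j^2.$$

Summing $|w_{j+1}|\ge\operatorname{sgn}(w_j)w_{j+1}$ gives

$$|w_n|\ge\sum_{j=m}^{n-1}\beta_j|w_j|+S_n\qquad(m\le n\le\tau).\tag{13}$$

On $[-2M,2M]$, both $h$ and $v$ lie between positive constants. So the $d_j$ are martingale differences with $\mathbb Ed_j^2\ge c_1\alpha_j^2$ and $\mathbb Ed_j^4\le C_1\alpha_j^4$. Orthogonality, and the Burkholder and Minkowski inequalities, give

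$$\mathbb ES_n=0,\qquad\mathbb ES_n^2\ge c_1\varrho_n^2,\qquad\mathbb ES_n^4\le C_2\varrho_n^4.$$

Hölder's inequality gives $\mathbb ES_n^2\le(\mathbb E|S_n|)^{2/3}(\mathbb ES_n^4)^{1/3}$. Hence $\mathbb ES_n^+=\frac12\mathbb E|S_n|\ge c_2\varrho_n$. Applying the Paley–Zygmund inequality to $S_n^+$ yields a constant $c_3>0$ with

$$\Pr(S_n\ge c_3\varrho_n)\ge c_3.$$

If $\varrho_\infty<\infty$, then $S_n$ converges almost surely and in $L^4$, and the same bound holds for $n=\infty$.

If $\varrho_\infty=\infty$, choose $n$ with $c_3\varrho_n\ge2M$. By (13), the event above forces $\tau\le n$.

If $\varrho_\infty<\infty$, suppose that $S_\infty>0$ and τ = ∞. Then (13) gives $\liminf|w_n|>0$, so $\sum\beta_j|w_j|=\infty$. A second use of (13) gives $|w_n|\to\infty$, a contradiction.

In both cases $\Pr(\tau<\infty\mid\mathcal F_m)\ge c_3$.

**Step 3: the limit is non-zero.** By (12), $\Pr(W\ne0\mid\mathcal F_m)\ge3c_3/4$ for every $m$. Lévy's zero-one law gives $W\ne0$ almost surely.

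If $P_n$ were bounded, then $w_n$ would be bounded, and so $\inf_nh(w_n)>0$. This would force $\sum\beta_n=\infty$, a contradiction. ∎

### B. Proof of Lemma 3

Given a decomposition $v_n=u+\zeta$, put $\bar R=R+2|\zeta|$. For norms satisfying (a),

$$\bar R^2\le16(R^2+\|\zeta\|_n^2).\tag{14}$$

#### 1) Batch mode

Take $v_n=w_n$ and $\|\cdot\|_n=|\cdot|$, and let $\Phi_n$ be the features of the $n$th trajectory. Then (a) and (b) hold, with $u'=u$.

Let the trajectory have $\ell\le H$ steps. Put $\psi=(\phi_t\cdot u)_t\in\mathbb R^\ell$, and let $(J\psi)_t=\psi_{t+1}$, with last entry zero. The vector of errors $\delta_t$ is $\tilde r-(I-\gamma J)\psi$, where $|\tilde r_t|\le\bar R$.

The coefficients of the features in (2) therefore form the vector $\hat r-\mathsf M\psi$, where $|\hat r|\le H^{3/2}\bar R$ and

$$\mathsf M=(I-\gamma\lambda J)^{-1}(I-\gamma J)=I-\sum_{k\ge1}(1-\lambda)\lambda^{k-1}\gamma^kJ^k.$$

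The scalar coefficients in this sum are non-negative and total at most 1. Hence $|\mathsf M\psi|\le2|\psi|$.

By the identity in (9), each form $|\psi|^2-\psi\cdot J^k\psi$ is positive definite. Only finitely many such forms occur for $\ell\le H$. So $\psi\cdot\mathsf M\psi\ge c_0|\psi|^2$ for some $c_0=c_0(H)>0$. It follows that

$$|w_{n+1}-\zeta|^2\le|u|^2+2\alpha_n\big(H^{3/2}\bar R|\psi|-c_0|\psi|^2\big)+\alpha_n^2H\big(H^{3/2}\bar R+2|\psi|\big)^2.$$

For small $\bar\alpha$, this is at most $|u|^2+\alpha_n(C\bar R^2-c_0|\psi|^2)$, with $C=C(H)$. Together with (14), this gives (c). Reduce $\bar\alpha$ so that $C_0\bar\alpha\le1/2$.

#### 2) On-line mode

All implied constants below depend only on γ, and $\bar\alpha$ is taken small in terms of γ. Put

$$\kappa=\frac{1-\gamma}2,\qquad\theta=\gamma\lambda+\kappa,\qquad\rho=\frac\gamma{\gamma+\kappa}<1.$$

Then $1-\theta=\gamma(1-\lambda)+\kappa\ge\kappa$ and $\gamma(1-\lambda)/(1-\theta)\le\rho$.

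We have $|e_n|\le1/(1-\gamma)$, so $R+|w_n|$ grows by a factor of at most $1+O(\bar\alpha)$ per step. All the series below therefore converge absolutely. They involve the future of the run, which is legitimate because the argument concerns one fixed sequence.

**Step 1: remove the trace.** Define

$$\Gamma_{n,k}=\prod_{i=1}^k\lambda\gamma_{n+i},\qquad D_n=\sum_{k\ge0}\Gamma_{n,k}\alpha_{n+k}\delta_{n+k},\qquad v_n=w_n+D_n(e_n-\phi_n).$$

Since $D_n=\alpha_n\delta_n+\lambda\gamma_{n+1}D_{n+1}$, equation (3) gives

$$v_{n+1}=w_n+D_ne_n=v_n+D_n\phi_n.\tag{15}$$

Take $\Phi_n=\{\phi_n\}$, and define

$$F_n(u)^2=(1-\theta)\sum_{k\ge0}\theta^k(\phi_{n+k}\cdot u)^2,\qquad\|u\|_n^2=|u|^2-\frac{\alpha_n}{1-\theta}F_n(u)^2.$$

As $F_n(u)\le|u|$, the norm comparison in (a) holds when $\bar\alpha\le\kappa/2$.

**Step 2: estimate $D_n$.** Fix $n$ and a decomposition $v_n=u+\zeta$. Put

$$\psi_k=\phi_{n+k}\cdot u,\qquad F=F_{n+1}(u),\qquad Z=\bar R+|\psi_0|+F.$$

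By Cauchy–Schwarz, $\sum_k\theta^k|\psi_{k+1}|\le F/(1-\theta)$.

Let $\bar\delta_k$ be the error at time $n+k$ evaluated with the weight $v_n$. Then

$$\bar\delta_k=\tilde r_k+\gamma_{n+k+1}\psi_{k+1}-\psi_k,\qquad|\tilde r_k|\le\bar R,$$

so $\sum_k\theta^k|\bar\delta_k|=O(Z)$.

Put $S=\sum_k\theta^k|\delta_{n+k}|$. We have $|D_n|\le\bar\alpha S$, and hence

$$|\delta_{n+k}-\bar\delta_k|\le2|w_{n+k}-v_n|=O(\bar\alpha)\Big(S+\sum_{i<k}|\delta_{n+i}|\Big).$$

Multiplying by $\theta^k$ and summing gives $\sum_k\theta^k|\delta_{n+k}-\bar\delta_k|=O(\bar\alpha S)$. Thus $S\le O(Z)+O(\bar\alpha S)$, and so $S=O(Z)$.

In particular $|w_n-v_n|=O(\bar\alpha Z)$. Taking ζ = 0, so that $Z\le R+2|v_n|$, completes (a).

The condition on the learning rates, convexity in $\bar\alpha\le\kappa$, and $\gamma\lambda(1+\kappa)\le\theta$ give

$$\Gamma_{n,k}\Big|\frac{\alpha_{n+k}}{\alpha_n}-1\Big|\le(\gamma\lambda)^k\big((1+\bar\alpha)^k-1\big)\le\frac{\bar\alpha}\kappa\theta^k.$$

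Therefore $D_n/\alpha_n=\sum_k\Gamma_{n,k}\bar\delta_k+O(\bar\alpha Z)$. Collecting the terms in each $\psi_k$,

$$\sum_k\Gamma_{n,k}\bar\delta_k=-\psi_0+\sum_k\Gamma_{n,k}\tilde r_k+(1-\lambda)\sum_k\Gamma_{n,k}\gamma_{n+k+1}\psi_{k+1}.$$

The last term has absolute value at most $\gamma(1-\lambda)F/(1-\theta)\le\rho F$. We conclude that

$$D_n=\alpha_n(\chi-\psi_0),\qquad|\chi|\le\rho F+O(\bar R)+O(\bar\alpha Z).\tag{16}$$

**Step 3: the energy estimate.** Let $u$ be any vector and let $\bar R\ge0$. Define $\psi_0,F,Z$ as above, let χ satisfy the bound in (16), and put $D=\alpha_n(\chi-\psi_0)=O(\alpha_nZ)$. We have

$$F_n(u)^2=(1-\theta)\psi_0^2+\theta F^2,\qquad F_{n+1}(u+D\phi_n)^2=F^2+O(\bar\alpha Z^2).$$

Also $\alpha_{n+1}=\alpha_n(1+O(\bar\alpha))$. Expanding the two norms, and using $2|\psi_0|F\le\psi_0^2+F^2$,

$$\begin{aligned}
\|u+D\phi_n\|_{n+1}^2-\|u\|_n^2&=\alpha_n\big[2\psi_0\chi-\psi_0^2-F^2+O(\bar\alpha Z^2)\big]\\
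&\le\alpha_n\big[-(1-\rho)(\psi_0^2+F^2)+O(\bar R|\psi_0|)+O(\bar\alpha Z^2)\big]\\
&\le\alpha_n\big[C\bar R^2-\tfrac12(1-\rho)(\psi_0^2+F^2)\big],
\end{aligned}\tag{17}$$

where $C=C(\gamma)$.

Taking $\chi=\bar R=0$ in (17) shows that $u'=u-\alpha_n\psi_0\phi_n$ satisfies $\|u'\|_{n+1}\le\|u\|_n$. With (15), this proves (b).

For (c), apply (17) to $D=D_n$, so that $u+D\phi_n=v_{n+1}-\zeta$. Combine it with (14) and

$$|\langle u,\phi_n\rangle_n|\le|\psi_0|+\tfrac12F_n(u)F_n(\phi_n)\le2(\psi_0^2+F^2)^{1/2}.$$

This gives (c) with $C_0=16C$ and $c=(1-\rho)/(8C_0)$. Finally, reduce $\bar\alpha$ so that $C_0\bar\alpha\le1/2$. ∎
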